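\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textit{Step #1.}}\ }
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\refine}{refine}

\begin{document}

\title[Optimal adaptivity for sparse fractional optimal control]{A short proof of rate optimality of adaptive finite elements for sparse optimal control with integral fractional Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Wang and Zhou analyzed an adaptive method for a sparse optimal control problem governed by the integral fractional Laplacian of order $\alpha\in(0,2)$. The method uses piecewise linear elements, variational discretization of the control, a weighted residual estimator and D\"orfler marking. We give a short proof that the estimator is reliable and decays at the best algebraic rate attainable on bisection meshes. We assume a polyhedral Lipschitz domain, exact discrete solves and the standard properties of newest vertex bisection. The initial mesh need not be fine, and every marking parameter in $(0,1)$ is allowed. For $\alpha<1$ we also prove their efficiency bound, which contains an additional term in a stronger norm. The main observation is that the successive discrete residuals are orthogonal. Bessel's inequality and compactness then give a contraction theorem, which yields both linear convergence and the bound on the number of marked elements. No duality argument, regularity theory or extension problem is used.
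\end{abstract}

\subjclass[2020]{49M25, 65N12, 65N30, 65N50}
\keywords{adaptive finite element; sparse optimal control; fractional Laplacian; a posteriori error estimate; optimal convergence rate}
\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded polyhedral Lipschitz domain and $\Omega^c:=\R^d\setminus\overline\Omega$. This paper concerns the adaptive solution of the problem
\begin{equation}\label{object}
\min_{u\in U_{ad}}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)}
\end{equation}
subject to
\begin{equation}\label{state}
(-\Delta)^{\frac\alpha2}y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ in }\Omega^c,
\end{equation}
where $U_{ad}=\{v\in L^2(\Omega):u_a\le v\le u_b\}$. The data are $0<\alpha<2$, $\gamma,\beta>0$, real numbers $u_a<0<u_b$, and $f,y_d\in L^2(\Omega)$.

Control problems with an $L^1$ cost were studied in \cite{sta,chw}. Error estimators for them were designed in \cite{afo} for the Poisson equation and in \cite{ot} for the spectral fractional Laplacian. For second order problems with control constraints, Gong and Yan \cite{gy} proved optimality of an adaptive finite element method (AFEM) started from a fine mesh. For equation \eqref{state} alone, Faustmann, Melenk and Praetorius \cite{fmp} introduced a weighted residual estimator and proved optimal rates. Their key tool is an inverse estimate obtained from the Caffarelli--Silvestre extension.

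Wang, Wang and Zhou \cite{wwz} carried this estimator over to \eqref{object}--\eqref{state}. Their main result is that it is reliable, that it is efficient in a weak sense when $\alpha<1$, and that the AFEM driven by it is rate optimal with respect to the estimator. Their proof introduces several auxiliary state and adjoint problems and applies \cite{fmp} to them. The coupling terms are absorbed by duality arguments, which require a fine initial mesh. The four axioms of \cite{cfpp}, including quasi-orthogonality, are then verified. The abstract theorem of \cite{cfpp}, which concludes the proof, needs a small marking parameter $\theta$.

We prove these results directly (Theorems \ref{rel}, \ref{eff} and \ref{main}). We assume exact discrete solves and the standard properties (M1)--(M3) of bisection listed in Section 4. We do not assume a fine initial mesh, and we allow every $\theta\in(0,1)$. Apart from (M1)--(M3), only textbook facts on convex minimization and Sobolev spaces are quoted. The proof rests on the following points.

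$\bullet$ The control is a monotone function of the adjoint state. Two test functions therefore bound the error by the residual in every subspace. This known device, see \cite{gkvw,gkvw2} and the related estimate in \cite{krs}, removes all auxiliary problems and duality arguments.

$\bullet$ The inverse estimate of \cite{fmp} can be read off from the singular integral. Its far field needs only the Cauchy--Schwarz inequality.

$\bullet$ If the residual of each discrete solution is represented in the next finite element space, the representatives are mutually orthogonal. After normalization, all but boundedly many of them are small in $L^2(\Omega)$. This smallness takes the place of the small mesh size and gives a contraction.

$\bullet$ The same contraction, applied to a sequence of coarsenings of the current mesh, bounds the number of marked elements for every $\theta<1$.

Several other works are close to the last two points. Compactness was used to treat coarse initial meshes in \cite{ffp,bhp}, through weak convergence of the normalized errors. Relaxed quasi-orthogonality was derived from inf-sup stability in \cite{fei,gan}, and Feischl and Niederkofler \cite{fn} extended it to monotone nonlinear problems. Their theorem offers another route to linear convergence, by a dyadic variance argument followed by a summability argument. The compact coupling in our problem lets us do without both. Diening and Storn \cite{ds} removed the restriction on $\theta$ for the Poisson problem, using stability of the Ritz projection in fractional Sobolev spaces and best $n$-term approximation. Theorem \ref{comp} is a counterpart of their extended comparison lemma, with a different proof that stays in the energy space.

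Section 2 fixes the notation, and Section 3 treats the optimality system. Section 4 contains the discretization and the a posteriori bounds. Convergence and optimality are proved in Section 5. Numerical experiments can be found in \cite{wwz}.

\section{Preliminaries}

We write $\|\cdot\|_G$ for the norm of $L^2(G)$, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. For $0<\nu<1$,
\[
|v|_{H^\nu(G)}^2:=\int_G\int_G\frac{|v(x)-v(z)|^2}{|x-z|^{d+2\nu}}\,dz\,dx .
\]
Let $k(x,z):=|x-z|^{-d-\alpha}$. With the usual normalization constant $c_\alpha>0$, the operator $L:=(-\Delta)^{\alpha/2}$ and its bilinear form are
\begin{align*}
Lv(x)&=c_\alpha\lim_{s\to0}\int_{|z-x|>s}(v(x)-v(z))\,k(x,z)\,dz,\\
a(v,\varphi)&=\frac{c_\alpha}2\int_{\R^d}\int_{\R^d}(v(x)-v(z))(\varphi(x)-\varphi(z))\,k(x,z)\,dz\,dx .
\end{align*}
Set $V:=\widetilde H^{\alpha/2}(\Omega)=\{v\in H^{\alpha/2}(\R^d):v=0\text{ in }\Omega^c\}$ and $\|v\|_V^2:=a(v,v)$. Operators act on pairs of functions componentwise, and inner products of pairs are summed over the components.

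The constant in $A\lesssim B$ may depend on $\Omega,\alpha,\gamma,\beta$ and the initial mesh, and on the parameters $\epsilon,\theta,t$ where these occur. It never depends on the refined meshes or on $f$ and $y_d$.

We use the following standard facts \cite{gri,mcl}. The space $V$ is a Hilbert space, it is compactly embedded in $L^2(\Omega)$, and $C_c^\infty(\Omega)$ is dense in it. On a bounded Lipschitz domain $G$, Hardy's inequality
\begin{equation}\label{hardy}
\|\dist(\cdot,\partial G)^{-\nu}g\|_G\le C(G,\nu)\,\|g\|_{H^\nu(G)}
\end{equation}
holds for all $g\in H^\nu(G)$ if $0<\nu<\frac12$, and for those with zero trace if $\frac12<\nu<1$; see \cite[Section 1.4.4]{gri}.

Our local estimates are expressed through the function
\[
Dv(x):=\Big(\int_{\R^d}|v(x)-v(z)|^2\,k(x,z)\,dz\Big)^{1/2},\qquad v\in V,
\]
which satisfies $\|Dv\|\lesssim\|v\|_V$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{far}
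\int_{|z-x|\ge\rho}|v(x)-v(z)|\,k(x,z)\,dz\lesssim\rho^{-\alpha/2}Dv(x)\qquad\text{for all }\rho>0 .
\end{equation}
Let $\delta(x):=\dist(x,\partial\Omega)$ for $x\in\Omega$. As $\Omega$ is Lipschitz, $\Omega^c$ fills a fixed fraction of the ball $B(x,2\delta(x))$. Hence
\begin{equation}\label{ext}
\kappa(x):=\int_{\Omega^c}k(x,z)\,dz\simeq\delta(x)^{-\alpha},\qquad\text{and so}\qquad |v|\lesssim\delta^{\alpha/2}Dv\ \text{ in }\Omega .
\end{equation}

\section{Optimal control problem}

We treat the continuous and discrete problems together. Let $W\subset V$ be a closed subspace, and consider \eqref{object} with the state $y\in W$ defined by $a(y,v)=(f+u,v)$ for all $v\in W$. The reduced functional is continuous and strictly convex, so it has a unique minimizer $u_W\in U_{ad}$, with state $y_W$. Its differentiable part has the gradient $p_W+\gamma u_W$ at $u_W$, where $p_W\in W$ solves $a(p_W,v)=(y_W-y_d,v)$ for all $v\in W$.

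The first order condition says that, for almost every $x$, the value $u_W(x)$ minimizes $s\mapsto p_W(x)s+\frac\gamma2s^2+\beta|s|$ on $[u_a,u_b]$. Let $\Pi$ denote the projection onto an interval. We obtain the familiar formulas \cite{sta,chw} for the control and the associated subgradient of the $L^1$ norm:
\begin{equation}\label{proj}
u_W=\Phi(p_W),\qquad\lambda_W=\Pi_{[-1,1]}(-p_W/\beta),
\end{equation}
where
\[
\Phi(s):=\Pi_{[u_a,u_b]}\big(-\gamma^{-1}\operatorname{sign}(s)\max\{|s|-\beta,0\}\big).
\]
The function $\Phi$ is nonincreasing and has Lipschitz constant $1/\gamma$.

For pairs $\chi=(\chi_1,\chi_2)$ and $v$ in $V^2$ define
\[
F(\chi):=\big(f+\Phi(\chi_2),\ \chi_1-y_d\big),\qquad R(\chi;v):=(F(\chi),v)-a(\chi,v).
\]
The map $F$ is Lipschitz continuous on $L^2(\Omega)^2$. The optimality system for $\xi_W:=(y_W,p_W)$ reads
\begin{equation}\label{system}
R(\xi_W;v)=0\qquad\text{for all }v\in W^2 .
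\end{equation}
When $W=V$ we write $\xi=(y,p)$, $u$ and $\lambda$.

\begin{lemma}[Stability]\label{stab}
For every closed subspace $W\subset V$ and every $\chi\in W^2$,
\[
\|\xi_W-\chi\|_V\lesssim\sup\{R(\chi;v):v\in W^2,\ \|v\|_V\le1\},
\]
with a constant independent of $W$.
\end{lemma}

\begin{proof}
We test as in \cite{gkvw}. Let $g$ be the supremum, $e=(e_1,e_2):=\xi_W-\chi$ and $e_u:=\Phi(p_W)-\Phi(\chi_2)$. Then $(e_u,e_2)\le0$ and $\|e_u\|\le\|e_2\|/\gamma$. By \eqref{system},
\[
R(\chi;v)=a(e,v)-(e_u,v_1)-(e_1,v_2)\qquad\text{for }v\in W^2 .
\]
For $v=(e_2,-e_1)$ the first term vanishes, and we get $\|e_1\|^2\le g\|e\|_V$. The choice $v=e$ now gives
\[
\|e\|_V^2\le g\|e\|_V+\|e_u+e_2\|\,\|e_1\|\lesssim g\|e\|_V+g^{1/2}\|e\|_V^{3/2}.
\]
Hence $\|e\|_V\lesssim g$.
\end{proof}

\section{Finite element approximation and a posteriori error estimate}

Let $\T_0$ be a conforming partition of $\overline\Omega$ into closed simplices. We denote by $\refine(\T,\M)$ the result of newest vertex bisection of the elements of $\M\subset\T$, followed by conforming closure. Let $\mathbb T$ be the set of meshes reached from $\T_0$ in finitely many such steps. We write $\T\le\T'$ if $\T'$ refines $\T$, and $h_K:=|K|^{1/d}$. The following properties are assumed throughout.
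\begin{itemize}
\item[(M1)] The meshes are uniformly shape regular, and touching elements have comparable size. Bisection halves the volume. Two elements of any two meshes are nested or have disjoint interiors.
\item[(M2)] If $\T\le\T'$ and $\M\subset\T\setminus\T'$, then $\refine(\T,\M)\le\T'$.
\item[(M3)] Every sequence $\T_{j+1}=\refine(\T_j,\M_j)$ starting from $\T_0$ satisfies $\#\T_l-\#\T_0\lesssim\sum_{j<l}\#\M_j$.
\end{itemize}
They hold for $d\ge2$ if $\T_0$ is labelled as in \cite[Section 4]{ste08}, see \cite{bdd,ste08}, and for $d=2$ with any labelling \cite{kpp}. For $d=1$ the closure step must keep neighbours comparable.

Each marked element increases the number of elements. Hence at most $\#\T$ elements were marked on the way from $\T_0$ to $\T$, and (M3) implies
\begin{equation}\label{growth}
\#\refine(\T,\M)\lesssim\#\T .
\end{equation}

Let $P_K$ be the union of the elements touching $K\in\T$, and $P_K^2$ the union of those touching $P_K$. These patches have bounded overlap. There is a fixed $c_0>0$ such that, with $\rho_K:=c_0h_K$,
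\begin{equation}\label{ball}
B(x,\rho_K)\subset P_K\cup\Omega^c\qquad\text{for }x\in K .
\end{equation}
Indeed, the sum of the hat functions of all vertices of $K$ equals $1$ on $K$ and $0$ outside $P_K$, and its Lipschitz constant on the Lipschitz domain $\Omega$ is $\lesssim h_K^{-1}$.

Let $V_\T\subset V$ consist of the continuous, piecewise affine functions vanishing outside $\Omega$. The choice $W=V_\T$ in Section 3 is the variational discretization \cite{hin}. We denote its solution by $\xi_\T=(y_\T,p_\T)$, $u_\T$, $\lambda_\T$.

The weight of \cite{fmp,wwz} is given on $K\in\T$ by
\[
w_\T:=h_K^{\alpha/2-\sigma}\omega^\sigma,\qquad\omega(x):=\dist(x,\partial K),\qquad\sigma:=\max\Big\{0,\frac{\alpha-1}2\Big\}.
\]
It decreases under refinement. On a bisected element, $w_\T^2$ is reduced at least by the factor $q_0:=2^{-\min\{\alpha,1\}/d}<1$. For a pair $\chi$ of finite element functions put $r(\chi):=F(\chi)-L\chi$. The estimator is
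\[
\E_\T(\U):=\|w_\T\,r(\xi_\T)\|_\U\quad\text{for }\U\subset\T,\qquad\E_\T:=\E_\T(\T),
\]
where $\|\cdot\|_\U$ is the $L^2$ norm on the union of the elements of $\U$. Thus
\[
\E_\T^2=\|w_\T(f+u_\T-Ly_\T)\|^2+\|w_\T(y_\T-y_d-Lp_\T)\|^2
\]
is the quantity $\E_{ocp}^2$ of \cite{wwz}. Fixed positive factors in front of the two terms would only change the constants below.

The next two lemmas contain the local analysis. They correspond to the inverse and interpolation estimates of \cite{fmp}, from which we take the cancellation inside an element and the use of Hardy's inequality.

\begin{lemma}[Inverse estimate]\label{inv}
Let $K\in\T$, and let $v\in V$ be Lipschitz on $\R^d$ and affine on each element of $P_K$. Then
\[
\|w_\T Lv\|_K\lesssim\|Dv\|_{P_K}.
\]
Moreover, $a(v,\varphi)=\int_\Omega\varphi\,Lv$ for all $v\in V_\T$ and all $\varphi\in V$ that are Lipschitz on $\R^d$.
\end{lemma}

\begin{proof}
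Let $h:=h_K$ and $G:=\|\nabla v\|_{L^\infty(P_K)}$. Scaling on an element where $|\nabla v|=G$ gives $G^2h^{d+2-\alpha}\lesssim\|Dv\|_{P_K}^2$. Fix $\tau$ with $\max\{0,\alpha-1\}<\tau<\sigma+\frac12$.

Let $x$ be an interior point of $K$. Spheres around $x$ of radius less than $\omega(x)$ contribute nothing to $Lv(x)$, because $v$ is affine on $K$. On $B(x,\rho_K)$ we have $|v(x)-v(z)|\le G|x-z|$ by \eqref{ball}, and outside this ball we use \eqref{far}. So $|Lv(x)|$ and all the truncated integrals defining it are bounded by a multiple of
\[
h^{-\alpha/2}Dv(x)+G\int_0^{\rho_K}\Big(\frac s{\omega(x)}\Big)^\tau s^{-\alpha}\,ds
\ \lesssim\ h^{-\alpha/2}Dv(x)+Gh^{1-\alpha}\Big(\frac h{\omega(x)}\Big)^\tau .
\]
Multiply by $w_\T=h^{\alpha/2}(\omega/h)^\sigma\lesssim h^{\alpha/2}$. Since $2(\tau-\sigma)<1$, we have $\int_K(h/\omega)^{2(\tau-\sigma)}\lesssim h^d$, and the estimate follows.

The identity holds for the truncated kernels by symmetry. It passes to the limit by dominated convergence, since $\tau<1$.
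\end{proof}

Summing over the elements and using the Lipschitz continuity of $F$, we obtain
\begin{equation}\label{lip}
\|w_\T(r(\chi)-r(\chi'))\|_\U\lesssim\|\chi-\chi'\|_V .
\end{equation}
This holds for $\U\subset\T$ and all finite element pairs $\chi,\chi'$ that are affine on each element of $P_K$ for every $K\in\U$. In particular, it holds for $\chi,\chi'\in V_\T^2$.

We next define an operator $I:V\to V_\T$ of Scott--Zhang type \cite{sz}. For each interior vertex $z$ choose an element $K_z\ni z$. Let $Iv(z)$ be the value at $z$ of the $L^2(K_z)$ projection of $v$ onto the affine functions. Following the localization idea of \cite{fae}, we put, for $g\in V$,
\[
[g]_K^2:=h_K^{-\alpha}\|g\|_K^2+\int_K\int_{B(x,\rho_K)}|g(x)-g(z)|^2\,k(x,z)\,dz\,dx .
\]
By \eqref{ball}, this quantity depends only on the restriction of $g$ to $P_K$.

\begin{lemma}[Interpolation]\label{int}
For $g,v\in V$, $K\in\T$ and any choice of the elements $K_z$,
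\[
\|g\|_V^2\lesssim\sum_{K'\in\T}[g]_{K'}^2,\qquad\|w_\T^{-1}g\|_K\lesssim[g]_K,\qquad[v-Iv]_K\lesssim\|Dv\|_{P_K^2}.
\]
\end{lemma}

\begin{proof}
Let $\rho(x):=\rho_{K'}$ on each element $K'$ and $\rho(x):=0$ on $\Omega^c$. In the integral $a(g,g)$, the pairs with $|x-z|<\max\{\rho(x),\rho(z)\}$ are covered by the double integrals in $\sum_{K'}[g]_{K'}^2$. On the other pairs use $|g(x)-g(z)|^2\le2g(x)^2+2g(z)^2$. By symmetry, they contribute at most a multiple of $\int_\Omega\rho^{-\alpha}g^2$. This proves the first bound.

The same splitting on $K\times K$ gives $|g|_{H^{\alpha/2}(K)}\lesssim[g]_K$. The second bound is trivial if $\sigma=0$. Otherwise $0<\sigma<\frac12<\frac\alpha2$, and it follows from \eqref{hardy} with $\nu=\sigma$ on the reference simplex by scaling.

For the third bound let $h:=h_K$. Let $\bar v:=0$ if $P_K$ meets $\partial\Omega$, and let $\bar v$ be the mean of $v$ over $K$ otherwise. Then $|v-\bar v|\lesssim h^{\alpha/2}Dv$ on $P_K^2$, by \eqref{ext} in the first case and by the Cauchy--Schwarz inequality in the second. At an interior vertex $z\in P_K$ we have $|Iv(z)-\bar v|\lesssim h^{-d/2}\|v-\bar v\|_{K_z}$. At a boundary vertex $z\in P_K$ we have $Iv(z)=0=\bar v$. Therefore
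\[
|Iv-\bar v|+h|\nabla Iv|\lesssim h^{(\alpha-d)/2}\|Dv\|_{P_K^2}\qquad\text{on }P_K .
\]
Now write $v-Iv=(v-\bar v)-(Iv-\bar v)$ and insert these bounds into $[\,\cdot\,]_K$, using \eqref{ball}.
\end{proof}

\subsection{Reliability of the error estimator}

It is convenient to add a formal mesh $\T_\infty$ that refines every $\T\in\mathbb T$ and shares no element with it. We set $V_{\T_\infty}:=V$ and $\xi_{\T_\infty}:=\xi$.

\begin{theorem}[Reliability]\label{rel}
Let $\T\in\mathbb T$ and $\T\le\T_*\in\mathbb T\cup\{\T_\infty\}$. Then
\begin{equation}\label{drel}
\|\xi_{\T_*}-\xi_\T\|_V\lesssim\E_\T(\T\setminus\T_*).
\end{equation}
In particular,
\[
\|y-y_\T\|_V^2+\|p-p_\T\|_V^2+\|u-u_\T\|^2+\|\lambda-\lambda_\T\|^2\lesssim\E_\T^2 .
\]
\end{theorem}

\begin{proof}
Let $v\in V_{\T_*}^2$. If $\T_*=\T_\infty$, we may assume by density that $v\in C_c^\infty(\Omega)^2$. As in \cite{fmp}, choose $K_z\in\T\cap\T_*$ whenever possible, so that $v-Iv$ vanishes on the elements of $\T\cap\T_*$. By \eqref{system} and Lemmas \ref{inv} and \ref{int},
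\[
R(\xi_\T;v)=\int_\Omega r(\xi_\T)\cdot(v-Iv)\le\E_\T(\T\setminus\T_*)\,\|w_\T^{-1}(v-Iv)\|\lesssim\E_\T(\T\setminus\T_*)\,\|v\|_V .
\]
Lemma \ref{stab} with $W=V_{\T_*}$ gives \eqref{drel}. The last assertion follows because both maps in \eqref{proj} are Lipschitz.
\end{proof}

\subsection{Efficiency of the error estimator}

The following bound is not needed in Section 5. The range of $\epsilon$ is that of \cite[Theorem 4.2]{wwz}, and it is nonempty exactly when $\alpha<1$. We assume no extra regularity, so the right-hand side may be infinite.

\begin{theorem}[Efficiency]\label{eff}
Let $0<\alpha<1$, $0\le\epsilon<\min\{\frac\alpha2,\frac{1-\alpha}2\}$ and $\mu:=\frac{\alpha+1}2-\epsilon$. For every $\T\in\mathbb T$,
\[
\E_\T^2\lesssim\|\xi-\xi_\T\|_V^2+\sum_{K\in\T}h_K^{1-2\epsilon}\,|\xi-\xi_\T|_{H^\mu(P_K)}^2 .
\]
\end{theorem}

\begin{proof}
Note that $\max\{\alpha,\frac12\}<\mu<1$. Let $e:=\xi-\xi_\T$ and
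\[
b_K:=\|De\|_{P_K}+h_K^{\mu-\alpha/2}|e|_{H^\mu(P_K)} .
\]
Then $\sum_Kb_K^2$ is bounded by a multiple of the right-hand side. We may assume that it is finite, so that $e\in H^\mu(\Omega)^2$ by \eqref{ball}.

\step1 Consider $L_\Omega e(x):=\int_\Omega(e(x)-e(z))\,k(x,z)\,dz$ for $x\in K$, and split the integral at $|z-x|=\rho_K$. On the outer part use \eqref{far}. On the inner part use the Cauchy--Schwarz inequality and $\int_{|z|<\rho_K}|z|^{2\mu-2\alpha-d}dz\lesssim h_K^{2\mu-2\alpha}$. This gives $h_K^{\alpha/2}\|L_\Omega e\|_K\lesssim b_K$, even with absolute values inside the integral.

By Fubini's theorem, $a(e,\varphi)=c_\alpha\int_\Omega(L_\Omega e+\kappa e)\cdot\varphi$ for $\varphi\in C_c^\infty(\Omega)^2$. Together with \eqref{system} and Lemma \ref{inv}, this yields
\begin{equation}\label{split}
r(\xi_\T)=c_\alpha L_\Omega e+c_\alpha\kappa e+F(\xi_\T)-F(\xi).
\end{equation}
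Since $\|F(\xi_\T)-F(\xi)\|\lesssim\|e\|_V$ and $\kappa\simeq\delta^{-\alpha}$, it remains to prove $h_K^{\alpha/2}\|\delta^{-\alpha}e\|_K\lesssim b_K$.

\step2 Let $h:=h_K$. If $\delta\ge h$ on $K$, the bound follows from \eqref{ext}. Otherwise $\delta\lesssim h$ on $P_K$, and \eqref{ext} gives $h^{-\alpha/2}\|e\|_{P_K}\lesssim b_K$.

Put $\nu:=\alpha$ if $\alpha<\frac12$, and $\nu:=\mu$ if $\alpha\ge\frac12$. In the latter case $e$ has zero trace. Indeed, all other terms in \eqref{split} are square integrable, hence so are $\kappa e$ and $\delta^{-1/2}e$, which is impossible for an $H^\mu$ function with nonzero trace. We may thus apply \eqref{hardy} on $\Omega$ to $\psi e$, where $\psi:=\max\{0,1-2\dist(\cdot,K)/\rho_K\}$. By \eqref{ball}, $\psi$ vanishes on $\Omega\setminus P_K$, and so
\[
h^{\alpha/2}\|\delta^{-\alpha}e\|_K\lesssim h^{\nu-\alpha/2}\|\psi e\|_{H^\nu(\Omega)}\lesssim h^{\nu-\alpha/2}|e|_{H^\nu(P_K)}+h^{-\alpha/2}\|e\|_{P_K}\lesssim b_K.\qedhere
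\]
\end{proof}

\section{AFEM and convergence analysis}

\subsection{AFEM}

The algorithm is that of \cite{wwz}. Fix $0<\theta<1$. Starting from $\T_0$, perform the following steps for $l=0,1,2,\dots$
\begin{itemize}
\item[$\star$] \textbf{SOLVE.} Compute the exact solution $\xi_{\T_l}$ of \eqref{system} with $W=V_{\T_l}$.
\item[$\star$] \textbf{ESTIMATE.} Compute $\E_{\T_l}(\{K\})$ for all $K\in\T_l$, and set $\E_l:=\E_{\T_l}$.
\item[$\star$] \textbf{MARK.} Choose $\M_l\subset\T_l$ of least cardinality with $\E_{\T_l}(\M_l)^2\ge\theta\E_l^2$.
\item[$\star$] \textbf{REFINE.} Set $\T_{l+1}:=\refine(\T_l,\M_l)$.
\end{itemize}

\subsection{Convergence analysis}

Compactness enters only through the following fact.

\begin{lemma}\label{orth}
For every $\eta>0$ there is a number $n(\eta)$ such that each $a$-orthonormal family in $V^2$ has at most $n(\eta)$ members with $L^2$ norm greater than $\eta$.
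\end{lemma}

\begin{proof}
Cover the unit ball of $V^2$ by finitely many sets of $L^2$ diameter at most $\eta/2$. If $n$ such members lie in the same set, their mean has $L^2$ norm at least $\eta/2$ and energy norm $n^{-1/2}$. Hence $n\lesssim\eta^{-2}$.
\end{proof}

We state the contraction for a general target mesh $\T_*$, because it will be used twice.

\begin{theorem}[Contraction]\label{lin}
Let $0<\theta\le1$ and $\T_*\in\mathbb T\cup\{\T_\infty\}$. Let $\cS_0\le\cS_1\le\dots\le\T_*$ with $\cS_j\in\mathbb T$, and put $\zeta_j:=\E_{\cS_j}(\cS_j\setminus\T_*)$. Suppose that $\E_{\cS_j}(\cS_j\setminus\cS_{j+1})^2\ge\theta\zeta_j^2$ for all $j$. Then
\[
\zeta_{j+n}^2\le Cq^n\zeta_j^2\qquad\text{for all }j,n\ge0,
\]
where $C>0$ and $q\in(0,1)$ do not depend on the meshes $\cS_j$ or on $\T_*$.
\end{theorem}

\begin{proof}
Write $V_j$, $\xi_j$, $w_j$ for the objects belonging to $\cS_j$, and $\xi_*:=\xi_{\T_*}$.

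\step1 We begin with the estimator reduction of \cite{ckns}. The region covered by $\cS_j\setminus\T_*$ shrinks as $j$ grows, and it contains the elements of $\cS_j\setminus\cS_{j+1}$, on which $w_{j+1}^2\le q_0w_j^2$. By \eqref{lip},
\begin{align*}
\zeta_{j+1}&\le\|w_{j+1}r(\xi_j)\|_{\cS_j\setminus\T_*}+C\|\xi_{j+1}-\xi_j\|_V\\
&\le\big(1-\theta(1-q_0)\big)^{1/2}\zeta_j+C\|\xi_{j+1}-\xi_j\|_V .
\end{align*}

\step2 Let $v_j$ be the Riesz representative of $R(\xi_j;\cdot)$ in $(V_{j+1}^2,a)$, normalized by $\|v_j\|_V=1$ unless it is zero. By \eqref{system}, $v_j$ is $a$-orthogonal to $V_j^2$. Hence \emph{the nonzero $v_j$ are orthonormal}. Lemma \ref{stab}, the identity $R(\xi_*;v_j)=0$ and \eqref{drel} give
\begin{align*}
\|\xi_{j+1}-\xi_j\|_V\lesssim R(\xi_j;v_j)&=a(\xi_*,v_j)+(F(\xi_j)-F(\xi_*),v_j)\\
&\lesssim|a(\xi_*,v_j)|+\|v_j\|\,\zeta_j .
\end{align*}
By Step 1 and Young's inequality, there are constants $q_1\in(0,1)$ and $C_1$ with
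\begin{equation}\label{onestep}
\zeta_{j+1}^2\le\big(q_1+C_1\|v_j\|^2\big)\zeta_j^2+C_1a(\xi_*,v_j)^2 .
\end{equation}

\step3 Define
\[
\Lambda_j:=\zeta_j^2+C_1\sum_{i\ge j}a(\xi_*,v_i)^2 .
\]
For $i\ge j$ we have $a(\xi_*,v_i)=a(\xi_*-\xi_j,v_i)$. Bessel's inequality and \eqref{drel} therefore show that $\zeta_j^2\le\Lambda_j\le C_2\zeta_j^2$ with some $C_2\ge1$. Now \eqref{onestep} gives
\[
\Lambda_{j+1}\le\Lambda_j-(1-q_1)\zeta_j^2+C_1\|v_j\|^2\zeta_j^2\le\Big(1-\frac{1-q_1}{C_2}+C_1\|v_j\|^2\Big)\Lambda_j .
\]
The factor in brackets is uniformly bounded. By Lemma \ref{orth}, it exceeds $q:=1-\frac{1-q_1}{2C_2}$ for at most a fixed number of indices $j$. Multiplying these inequalities proves the theorem.
\end{proof}

Next we bound the number of marked elements. Step 3 below is an estimate of the lower diamond type introduced in \cite{dks}.

\begin{theorem}[Comparison]\label{comp}
Let $0<\theta<1$, and let $\T,\hT\in\mathbb T$ satisfy $\E_{\hT}\le\E_\T$. Then there is a set $\M\subset\T$ with
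\[
\E_\T(\M)^2\ge\theta\E_\T^2\qquad\text{and}\qquad\#\M\lesssim\#\hT .
\]
\end{theorem}

\begin{proof}
We start from a common coarsening of the two meshes and refine it uniformly inside $\T$.

\step1 Let $\cS_0\in\mathbb T$ be maximal with $\cS_0\le\T$ and $\cS_0\le\hT$. Then $\cS_0\setminus\T\subset\hT$, since by (M2) an element belonging to neither mesh could still be bisected. Put
\[
\cS_{j+1}:=\refine(\cS_j,\cS_j\setminus\T),\qquad\zeta_j:=\E_{\cS_j}(\cS_j\setminus\T).
\]
By (M2) and \eqref{growth}, $\cS_j\le\T$ and $\#\cS_j\le C^j\#\hT$. Theorem \ref{lin} applies to this sequence with $\T_*=\T$ and parameter $1$.

\step2 There is an index $m$, independent of $\T$ and $\hT$, such that the patches of $\cS_m$ have the following property:
\begin{itemize}
\item[($*$)] if $P_K^2$ contains an element not in $\T$, then each element of $P_K^2$ is contained in an element of $\hT$.
\end{itemize}
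Indeed, an element of $\cS_m\setminus\T$ arises by at least $m$ bisections from some $\widehat K\in\cS_0\setminus\T\subset\hT$. If it lies in $P_K^2$, then $\operatorname{diam}P_K^2\lesssim2^{-m/d}h_{\widehat K}$. For a fixed large $m$, \eqref{ball} shows that $P_K^2$ lies in the patch of $\widehat K$ in $\hT$, and its elements are smaller than all elements of that patch. By (M1), this proves ($*$).

\step3 We show that $\zeta_m\lesssim\E_\T$. Let $I$ be the interpolation operator of $\cS_m$, and put
\[
e:=\xi_\T-\xi_{\hT},\qquad g:=\xi_\T-I\xi_\T .
\]
By Theorem \ref{rel}, $\|e\|_V\lesssim\E_\T$. Let $K\in\cS_m$. If all elements of $P_K^2$ belong to $\T$, then $g=0$ on $P_K$. Otherwise $I\xi_{\hT}=\xi_{\hT}$ on $P_K$ by ($*$), so $g=e-Ie$ there. Lemma \ref{int} thus gives $\|g\|_V\lesssim\|e\|_V$.

For $v\in V_{\cS_m}^2$ we have $R(I\xi_\T;v)=R(I\xi_\T;v)-R(\xi_\T;v)\lesssim\|g\|_V\|v\|_V$. By Lemma \ref{stab}, $\|\xi_{\cS_m}-I\xi_\T\|_V\lesssim\|g\|_V$, and hence $\|\xi_{\cS_m}-\xi_{\hT}\|_V\lesssim\E_\T$.

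For $K\in\cS_m\setminus\T$, property ($*$) shows that $w_{\cS_m}\le w_{\hT}$ on $K$ and that $\xi_{\hT}$ is affine on each element of $P_K$. So \eqref{lip} yields
\[
\zeta_m\le\E_{\hT}+C\|\xi_{\cS_m}-\xi_{\hT}\|_V\lesssim\E_\T .
\]

\step4 The sets $\T\setminus\cS_j$ and $\cS_j\setminus\T$ cover the same region, and $w_\T\le w_{\cS_j}$. For $j\ge m$, we conclude from \eqref{lip}, \eqref{drel} and Theorem \ref{lin} that
\[
\E_\T(\T\setminus\cS_j)^2\lesssim\zeta_j^2+\|\xi_\T-\xi_{\cS_j}\|_V^2\lesssim\zeta_j^2\lesssim q^{j-m}\E_\T^2 .
\]
Fix $j$, independently of $\T$ and $\hT$, so large that the left-hand side is at most $(1-\theta)\E_\T^2$. Then $\M:=\T\cap\cS_j$ has both properties.
\end{proof}

As in \cite{wwz}, the best possible decay of the estimator is measured by
\[
\mathbb A_t:=\sup_{N\in\mathbb N_0}(N+1)^t\min\{\E_\T^2:\T\in\mathbb T,\ \#\T-\#\T_0\le N\}\in[0,\infty].
\]
The main theorem now follows by the counting argument of \cite{ste07,cfpp}.

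\begin{theorem}[Optimal rate]\label{main}
Let $0<\alpha<2$ and $0<\theta<1$, and let $\T_0$ be any initial mesh for which \textup{(M1)--(M3)} hold. There is $q\in(0,1)$ such that the algorithm of Section 5.1 satisfies
\begin{equation}\label{linear}
\E_{l+n}^2\lesssim q^n\E_l^2\qquad\text{for all }l,n\ge0 .
\end{equation}
Moreover, for every $t>0$,
\[
\mathbb A_t\lesssim\sup_{l\ge0}\,(\#\T_l)^t\,\E_l^2\lesssim\mathbb A_t .
\]
\end{theorem}

\begin{proof}
Estimate \eqref{linear} is Theorem \ref{lin} with $\cS_j=\T_j$ and $\T_*=\T_\infty$.

For the upper bound we may assume that $\mathbb A_t<\infty$ and $\E_l>0$. By \eqref{linear}, $0<\E_j^2\lesssim\E_0^2\le\mathbb A_t$ for $j\le l$. Hence $N_j:=(\mathbb A_t/\E_j^2)^{1/t}\gtrsim1$. The definition of $\mathbb A_t$ with $N=\lfloor N_j\rfloor$ provides a mesh $\hT$ with $\E_{\hT}\le\E_j$ and $\#\hT\le\#\T_0+N_j\lesssim N_j$. Since $\M_j$ has least cardinality, Theorem \ref{comp} gives $\#\M_j\lesssim N_j$. By (M3) and \eqref{linear},
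\[
\#\T_l\lesssim\sum_{j\le l}N_j\lesssim N_l\sum_{j\le l}q^{(l-j)/t}\lesssim N_l ,
\]
which means that $(\#\T_l)^t\E_l^2\lesssim\mathbb A_t$.

For the lower bound fix $N$. If $\#\T_l-\#\T_0\le N$ for all $l$, the minimum in the definition of $\mathbb A_t$ is zero by \eqref{linear}. Otherwise take the last such $l$. Then the minimum is at most $\E_l^2$, and $N+1\le\#\T_{l+1}\lesssim\#\T_l$ by \eqref{growth}.
\end{proof}

\begin{remark}
By Theorem \ref{rel}, the squared errors of the state, the adjoint state, the control and the subgradient are all bounded by a multiple of $\mathbb A_t(\#\T_l)^{-t}$.
\end{remark}

\section{Conclusion}

We have given direct proofs of the a posteriori bounds and the rate optimality of \cite{wwz}. For exact solves on bisection meshes, optimality with respect to the estimator holds without a fine initial mesh and for every $\theta\in(0,1)$. The control problem entered the convergence analysis only through the monotonicity and Lipschitz continuity of $\Phi$. As in \cite{wwz}, the efficiency bound is limited to $\alpha<1$ and contains a term in a stronger norm.

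\end{document}
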